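# Lifetime of Single-Pattern Chaos in Diluted Non-Monotonic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chaotic phase of diluted non-monotonic networks is derived by assuming that only one stored pattern overlaps appreciably with the state of the network. We determine how long this assumption holds. We consider $N$ noiseless reverse-wedge neurons with Hebbian synapses, parallel updating and mean connectivity $C=N^{\gamma+o(1)}$, for any $0<\gamma<1$. If the one-pattern map leads to a linearly stable fixed point or cycle, the assumption holds at all times $N^{o(1)}$. If the map has an ergodic invariant density with Lyapunov exponent $\lambda>0$, and the initial overlap is typical for that density, both the assumption and the map fail after about $\ln(N/C)/2\lambda$ steps. The other overlaps then become macroscopic collectively, although each of them remains small. While their norm stays away from zero, and up to times $N^{o(1)}$, the network follows a two-dimensional map with a self-generated storage load.

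## 1. Introduction

Since the work of Hopfield [1], the state of an attractor network has been described by its overlaps with the stored patterns. The description is simplest for asymmetric, extremely diluted synapses. Derrida, Gardner and Zippelius [2] showed that, if one overlap is macroscopic and the others vanish, that overlap obeys a closed one-dimensional map. In this derivation the size of the network tends to infinity at a fixed time.

With non-monotonic neurons the macroscopic equations can be chaotic [3, 4, 5]. Mainieri and Erichsen [6] obtained the phase diagram of the simplest such model, made of binary reverse-wedge neurons, and found a region of positive Lyapunov exponent. Their simulations agreed broadly with the map, but showed an excess of states with small overlap in the chaotic region.

Other architectures need further order parameters from the start. Fully connected non-monotonic networks are treated in [7, 8]. In layered networks [9] and in sequence-processing networks, the variance of the crosstalk is a dynamical variable. Kawamura, Tokunaga and Okada [10] found chaos in the resulting two-dimensional map.

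Diluted networks with two macroscopic overlaps were studied, for monotonic neurons, in [2, 11]. Chaotic switching among a few patterns was found for fluctuating synapses in [12]. For coupled oscillators, it is classical that chaos on a symmetric subspace can destabilize that subspace [13]. We know of no earlier determination of the lifetime of the one-pattern state in the chaotic phase of a diluted network.

On the rigorous side, mean-field limits for independent Gaussian couplings are known on bounded time intervals [14, 15]. Gaussian conditioning [16] controls related iterations for a growing number of steps [17]. These results do not cover sparse Hebbian couplings, which are discrete and correlated through the patterns.

In this paper we ask whether the chaotic state of [6] remains a one-pattern state. The answer comes from a simple observation: a small overlap with any other pattern is multiplied, at each step, by the slope of the one-pattern map. Together these overlaps start with norm of order $\sqrt{C/N}$, so they should become important after $\ln(N/C)/2\lambda$ steps. To prove this, one must follow the quenched network far beyond the times at which it looks like a tree, with errors smaller than this initial fluctuation. We do so when $C$ grows as any power of $N$ below the first. The regime $C\ll\ln N$, in which the map was originally derived, is not treated. Section 2 states the flow equations, Section 3 draws their consequences, and Section 4 derives them from the microscopic dynamics.

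## 2. Flow equations for all the overlaps

The neurons $S_i=\pm1$, $i=1,\dots,N$, are updated in parallel by

$$S_i(t+1)=F(h_i(t)),\qquad h_i(t)=\frac1C\sum_{j\ne i}C_{ij}w_{ij}S_j(t),\qquad w_{ij}=\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu. \tag{1}$$

Here $F=1$ on $(-\infty,-\theta)\cup(0,\theta)$ and $F=-1$ elsewhere. The $\xi_i^\mu$ are uniform signs, the $C_{ij}\in\{0,1\}$ have mean $c=C/N$, and all these variables are independent. We fix $\alpha,\theta>0$ and $0<\gamma<1$, and take $C=N^{\gamma+o(1)}$ and $p=\lfloor\alpha C\rfloor$.

The initial state may depend on the first pattern, but is independent of the other patterns and of the graph. After a gauge transformation and conditioning, $\xi_i^1=1$ and $S(0)$ is deterministic. We write $\xi_i=(\xi_i^2,\dots,\xi_i^p)$ and

$$m(t)=\frac1N\sum_iS_i(t),\qquad r(t)=\frac1N\sum_i\xi_iS_i(t).$$

Thus $m$ is the retrieval overlap and the vector $r$ collects all the others. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$.

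The average of $F$ over a Gaussian field of mean $m$ and variance $v$ is

$$f(m;v)=\operatorname{erf}\frac{m}{\sqrt{2v}}-\operatorname{erf}\frac{m+\theta}{\sqrt{2v}}-\operatorname{erf}\frac{m-\theta}{\sqrt{2v}}.$$

With $f(m)=f(m;\alpha)$, the one-pattern equation is

$$m(t+1)=f(m(t)). \tag{2}$$

This is Eq. (8) of [6], without the factors $1/2$ printed there, which are also absent from the limiting cases in that paper.

We fix $\bar m<1$ and an integer time horizon $T$ with $\ln^2N\le T=N^{o(1)}$, and put

$$\varepsilon=\sqrt{p/N},\qquad \chi=N^{-\min(\gamma,1-\gamma)/5},\qquad R_t=\varepsilon+\max_{s\le t}|r(s)|.$$

For large $N$, the quantities $C^{-1/2}$, $p^{-1/2}$, $N^{-1/4}$ and $\sqrt\varepsilon$ are at most $\chi$, and $N^{-1/2}\le\chi\varepsilon$. The letter $K$ denotes constants independent of $N$ and $t$. We write $a\lesssim b$, or $a=\tilde O(b)$, when $|a|\le T^Kb$. "With high probability" means with probability tending to one, uniformly over initial states with $|m(0)|\le\bar m$. Brackets denote the average over a uniform $\xi\in\{\pm1\}^{p-1}$.

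**Theorem 1.** *There are a constant $\kappa>0$ and deterministic, continuous, piecewise linear functions $f_N$ on $[-1,1]$, with $f_N-f$ and $f_N'-f'$ both $\tilde O(\chi)$, such that the following holds with high probability. For all $t<T$, writing $m=m(t)$ and $r=r(t)$,*

$$m(t+1)=f_N(m)+\langle f(m+\xi\cdot r)-f(m)\rangle+\tilde O(\chi R_t), \tag{3}$$

$$r(t+1)=\langle\xi\,f(m+\xi\cdot r)\rangle+\zeta(t+1)+\tilde O(\chi R_t). \tag{4}$$

*Moreover $|r|\le2$ at all times, $\zeta(0)=r(0)$, and for all real $z_0,\dots,z_T$,*

$$|\zeta(s)|\le2\varepsilon,\qquad|\zeta(s)|_\infty\lesssim\chi\varepsilon,\qquad\Big|\sum_sz_s\zeta(s)\Big|^2\ge\kappa\varepsilon^2\sum_sz_s^2. \tag{5}$$

The last inequality says that the fluctuations injected at different times cannot cancel each other.

The averages are easily evaluated. If $V$ is uniform on $[-1,1]$, then

$$\langle\xi_\mu f(m+\xi\cdot r)\rangle=r_\mu\,\mathbb E\,\langle f'(m+\xi\cdot r-\xi_\mu r_\mu+Vr_\mu)\rangle.$$

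Taylor's formula therefore gives

$$\langle f(m+\xi\cdot r)\rangle=f(m)+\tfrac12f''(m)|r|^2+O(|r|^3),\qquad\langle\xi_\mu f(m+\xi\cdot r)\rangle=r_\mu\big[f'(m)+O(|r|^2)\big]. \tag{6}$$

Alternatively, we may replace the summands of $\xi\cdot r$ one at a time by Gaussian variables. For $|r|\le2$ this gives

$$\langle f(m+\xi\cdot r)\rangle=f(m;\alpha+|r|^2)+O(|r|_\infty),\qquad\langle\xi_\mu f(m+\xi\cdot r)\rangle=r_\mu\big[\partial_mf(m;\alpha+|r|^2)+O(|r|_\infty)\big]. \tag{7}$$

## 3. Regular and chaotic regimes

We say that the network starts from $m_0$ if $|m(0)-m_0|\le N^{-1/2}\ln N$. We begin with stable fixed points and cycles.

**Theorem 2.** *Let the network start from $x_0\in(-1,1)$. Suppose that $x_t=f^t(x_0)$ converges to a periodic orbit whose multiplier has modulus less than one. Then, with high probability, $m(t)=x_t+\tilde O(\chi)$ and $|r(t)|^2\le KC/N$ for all $t\le T$.*

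*Proof.* There are $\eta>0$ and $q<1$ such that $\prod_{s\le u<t}(|f'(x_u)|+\eta)\le Kq^{t-s}$ for all $s\le t$. While $m(t)-x_t$ and $r(t)$ are small, Eqs. (3)–(6) give

$$|r(t+1)|\le(|f'(x_t)|+\eta)|r(t)|+2\varepsilon+o(R_t),$$

$$|m(t+1)-x_{t+1}|\le(|f'(x_t)|+\eta)|m(t)-x_t|+K|r(t)|^2+\tilde O(\chi).$$

Both claims follow by induction, summing a geometric series. ∎

For the chaotic region we use the usual hypothesis of observable chaos:

**(H)** The map $f$ has an ergodic, absolutely continuous invariant probability measure $\nu$, with $\lambda=\int\ln|f'|\,d\nu>0$.

This occurs at the load $\alpha=0.04$ used in [6]. Indeed, $f'(m)$ is a positive multiple of $e^{-m^2/2\alpha}[1-q\cosh(\theta m/\alpha)]$, where $q=2e^{-\theta^2/2\alpha}$. For $q<1$ the function $\ln|f'|$ has negative second derivative, so $f$ has negative Schwarzian derivative. There is a single positive critical point, and it is nondegenerate. Its image $M$ satisfies $f(M)\approx-0.20$ at $\theta=0.9$ and $f(M)\approx0.10$ at $\theta=1$.

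At some intermediate threshold, therefore, $f$ is unimodal on $[0,M]$ and the critical orbit lands on the repelling fixed point $0$. Such a map has an ergodic invariant density [18], and its exponent is positive [19]. More generally, in a nontrivial analytic family of unimodal maps with negative Schwarzian derivative and quadratic critical point, almost every map has either an attracting cycle or such a density [20].

We introduce the first times at which the one-pattern assumption and Eq. (2) fail by an amount $\delta$:

$$\tau_\delta=\min\{t:|r(t)|\ge\delta\},\qquad\tau'_\delta=\min\{t:|m(t+1)-f(m(t))|\ge\delta\}.$$

**Theorem 3.** *Assume (H). Let the network start from a random $m_0$, independent of the couplings, with a fixed law absolutely continuous with respect to $\nu$. For every $\eta>0$ there is $\delta_0>0$ with the following property. For each fixed $0<\delta\le\delta_0$ and all large $N$, with probability at least $1-\eta$,*

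$$\Big|\tau_\delta-\frac{\ln(N/C)}{2\lambda}\Big|\le\eta\ln N,\qquad\Big|\tau'_\delta-\frac{\ln(N/C)}{2\lambda}\Big|\le\eta\ln N,\qquad|r(\tau_\delta)|_\infty\le\chi^{1/2}.$$

*Proof.* We choose $\bar m>\max_{[-1,1]}|f|$. It suffices to obtain probability $1-3\eta$.

*Step 1: replacing $f_N$ by $f$.* Chaos amplifies the difference between these maps, so we compare orbits with slightly different starting points. Let $x_0$ have the law of $m_0$, and put $x_t=f^t(x_0)$, $D_t=(f^t)'(x_0)$ and $n=\lceil\ln N/\lambda\rceil$. By the ergodic theorem there are $\eta_N\to0$ such that the open set

$$\Omega_N=\{x_0\in(-\bar m,\bar m):\ |\ln|D_t|-\lambda t|<\eta_N\ln N\text{ for all }t\le n\}$$

has probability tending to one. On this set $|D_t/D_s|=e^{\lambda(t-s)}N^{o(1)}$, and in particular $|f'(x_t)|\ge N^{-o(1)}$ for $t<n$. Within distance $\chi^{1/2}$ of $x_t$, both $f'$ and $f_N'$ thus equal $f'(x_t)(1+O(\chi^{1/3}))$.

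Put $y_n=x_n$. Going backwards, let $y_t$ be the solution of $f_N(y_t)=y_{t+1}$ in that neighborhood. The recursion

$$|y_t-x_t|\le(1+O(\chi^{1/3}))\,\frac{|y_{t+1}-x_{t+1}|+\tilde O(\chi)}{|f'(x_t)|}$$

shows that $y_t$ exists and that $|y_t-x_t|\le\chi N^{o(1)}$.

The map $x_0\mapsto y_0$ is injective, because $y_0$ determines $x_n=y_n$ and then each preceding $x_t$. It is locally Lipschitz, moves points by $o(1)$, and has derivative $\prod_tf'(x_t)/f_N'(y_t)=1+o(1)$. Approximating the density of $x_0$ in $L^1$ by a continuous function, we see that the laws of $y_0$ and $x_0$ differ by $o(1)$ in total variation. We may therefore assume that $m_0=y_0$.

*Step 2: linear growth.* Extend $(x_t)$ to negative times, using the conditional law of the past in the stationary two-sided process defined by $\nu$. Extend $D_t$ by the chain rule, and set

$$\rho_t=\varepsilon|D_t|,\qquad W_t=\sum_{-\infty<s<t}\frac{\rho_s}{|f'(x_s)|}.$$

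By the ergodic theorem, almost surely the sum converges and $t^{-1}\ln(W_t/\varepsilon)\to\lambda$. Choose $B$ so that $2\sum_{s\ge0}|D_s|^{-1}\le B$ with probability at least $1-\eta$, and work on this event.

By Eqs. (3), (4) and (6), the vector $v_t=(m(t)-y_t,\,r(t))$ satisfies

$$v_{t+1}=f'(x_t)v_t+(0,\zeta(t+1))+O(|v_t|^2)+O\Big(\chi^{2/3}\big(\varepsilon+\max_{s\le t}|v_s|\big)\Big).$$

Suppose that $t\le n$ and $|v_s|\le2B\rho_s$ for $0\le s<t$. Dividing the equation at time $s$ by $\varepsilon D_{s+1}$ and summing, we obtain

$$\frac{v_t}{\varepsilon D_t}=\Big(0,\ \sum_{s=0}^t\frac{\zeta(s)}{\varepsilon D_s}\Big)+O(B^2W_t)+o(1).$$

By Eq. (5), the norm of the sum lies between $\sqrt\kappa$ and $B$. By induction, there is a constant $W_*>0$ such that

$$\tfrac12\sqrt\kappa\,\rho_t\le|r(t)|\le|v_t|\le2B\rho_t\qquad\text{whenever }t\le n\text{ and }W_t\le W_*. \tag{8}$$

In the same range $\rho_t$ is bounded, and Eqs. (4)–(6) give

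$$|r(t+1)|_\infty\le\big(|f'(x_t)|+K|v_t|+\chi^{2/3}\big)|r(t)|_\infty+\chi N^{o(1)}\rho_{t+1}.$$

Iterating, we find $|r(t)|_\infty\le\chi N^{o(1)}e^{KBW_t}\rho_t\le\chi^{1/2}$.

*Step 3: reaching a level independent of $N$.* A close approach to a critical point could end the range of Eq. (8) while $\rho_t$ is still tiny. We show that this is improbable.

The positive quantities $\Gamma_t=W_t/\rho_t$ and $\phi_t=\ln(W_{t+1}/W_t)$ are fixed functions of the orbit shifted by $t$. The time average of $\phi_t$ is $\lambda$, so $\phi_0$ is integrable under the stationary law. The suspension flow with roof $\phi_0$ therefore preserves a finite measure, the stationary law times Lebesgue measure on the heights.

Start this flow from our orbit, at a height $u$ uniform in $[0,\phi_0)$, and run it for a time $\ln(\delta_1/\varepsilon)$, where $\delta_1>0$ is fixed. It arrives above the orbit shifted by $t_*$, where

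$$W_{t_*}\le\delta_1\Gamma_0e^u<W_{t_*+1}.$$

Almost surely $t_*=(1+o(1))\ln(1/\varepsilon)/\lambda=(1+o(1))\ln(N/C)/2\lambda$.

The starting law is fixed and absolutely continuous with respect to the invariant measure of the flow. Hence any almost surely finite function of the orbit, evaluated after the shift by $t_*$, is tight uniformly in the running time. We apply this to $1/\Gamma_0$, $\Gamma_0e^{\phi_0}$ and $1/|f''(x_0)|$, and use the finiteness of $|\ln(\Gamma_0e^u)|$. We obtain $B_1$, independent of $\delta_1$ and $N$, such that with probability at least $1-\eta$

$$W_{t_*}\le B_1\delta_1,\qquad\delta_1/B_1\le\rho_{t_*}\le B_1\delta_1,\qquad|f''(x_{t_*})|\ge1/B_1.$$

For small $\delta_1$, Eq. (8) thus holds up to $t_*$. In that range Eqs. (3) and (6) give

$$m(t+1)-f(m(t))=\tfrac12f''(x_t)|r(t)|^2+O(|v_t|^3)+o(1).$$

If $\delta_1$ is small enough, the first term dominates at $t_*$. Then $|r(t_*)|$ and the modulus of the left side both exceed a constant $\delta_0>0$. For $t\le t_*-\frac\eta2\ln N$ both are $o(1)$, by Eq. (8). So $\tau_\delta$ and $\tau'_\delta$ lie in $[t_*-\frac\eta2\ln N,\,t_*]$. ∎

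No second pattern has been retrieved at time $\tau_\delta$, since every component of $r$ is small. What appears is a mixture of many patterns, which acts as additional Gaussian noise.

**Theorem 4.** *Assume the conclusions of Theorems 1 and 3. Let $t_1\le T$ be such that $|r(t)|\ge1/T$ throughout $[\tau_\delta,t_1]$. Then, for $\tau_\delta\le t<t_1$, we have $|r(t)|_\infty\lesssim\chi^{1/2}$ and*

$$m(t+1)=f\big(m(t);\alpha+|r(t)|^2\big)+\tilde O(\chi^{1/2}),\qquad r(t+1)=G_t\,r(t)+\tilde O(\chi^{1/2}), \tag{9}$$

*where $G_t=\partial_mf(m(t);\alpha+|r(t)|^2)$. Moreover,*

$$\Big|\sum_{\tau_\delta\le t<t_1}\ln|G_t|\Big|\le\ln(2T)+o(1). \tag{10}$$

*Proof.* Put $q_t=|r(t)|_\infty/|r(t)|$. By Eqs. (4), (5) and (7), $r_\mu(t+1)=(G_t+O(q_t))\,r_\mu(t)$, up to a vector of norm $\tilde O(\chi)$. Hence $|r(t+1)|=|G_t||r(t)|+\tilde O(q_t+\chi)$.

While $q_t\le2T\chi^{1/2}$, this forces $|G_t||r(t)|\ge1/(2T)$, and so $q_{t+1}\le q_t+\tilde O(q_t^2+\chi)$. Since $q_{\tau_\delta}\le T\chi^{1/2}$, the bound persists up to $t_1$. Eq. (9) now follows from Eq. (7). The sum in Eq. (10) equals $\ln(|r(t_1)|/|r(\tau_\delta)|)+o(1)$. ∎

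Eq. (9) has the form of the crosstalk recursions of [9, 10]. Here the source term in the equation for $|r|^2$ vanishes as $N\to\infty$, and yet the variable cannot be dropped. By Eq. (10), on any such interval much longer than $\ln T$, the average of $\ln|\partial_mf|$ at the effective load $\alpha+|r|^2$ tends to zero, whereas Eq. (2) gives $\lambda$. This does not exclude chaos of the two-dimensional map.

## 4. Microscopic dynamics

We now prove Theorem 1. We couple the field of each neuron to a field built from independent synapses, shifted by $\xi_i\cdot r(t)$. The two will agree exactly at all but a fraction $\tilde O(\chi R_t)$ of the sites.

First we collect some properties of the patterns. Let $A_{ij}=w_{ij}^2/p-1$ for $i\ne j$, and $A_{ii}=0$.

**Lemma 1.** *With high probability the following hold.*

*(a) $|w_{ij}|\le\sqrt p\ln N$ for $i\ne j$, and $\sum_i(\xi_i\cdot z)^2\le2N|z|^2$ for all $z$. In particular $|r|\le2$ in every state.*

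*(b) If $v\in[-2,2]^N$ is supported on $\beta N$ sites, then*

$$\Big|\frac1N\sum_iv_i\xi_i\Big|\lesssim\beta+\varepsilon^2,\qquad\frac1{N^2}\sum_i|(Av)_i|\lesssim\chi\beta+N^{-1/2}.$$

*(c) For every $z$, at most $p$ sites have $|\xi_i\cdot z|>T|z|$.*

*Proof.* Part (a) is Hoeffding's inequality, together with the standard norm bound for an $N\times(p-1)$ matrix of random signs with $p=o(N)$.

Apply Hoeffding's inequality again, with a union bound over supports, signs and a net of the sphere. It gives $|\sum_iv_i\xi_i|\le K(\sqrt{pk}+k\sqrt{\ln N})$ for all $v\in[-2,2]^N$ supported on $k$ sites. This proves (c) and the first half of (b).

For distinct $i,j,k$, expanding in products $\xi_i^\mu\xi_i^{\mu'}$ gives $\mathbb E[A_{ij}A_{ik}\mid\xi_j,\xi_k]=2A_{jk}/p$. Truncating as in (a) and using Hoeffding's inequality, we get $(A^2)_{jk}\lesssim N/p+\sqrt N$ for $j\ne k$, and $(A^2)_{jj}\lesssim N$. Thus $|Av|^2/N^3\lesssim\beta^2\chi^2+\beta/N$, and the Cauchy–Schwarz inequality finishes the proof. ∎

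Let $w$ have the law of $w_{12}$ conditioned on $|w_{12}|\le\sqrt p\ln N$. The conditioning changes probabilities and fixed moments by $O(N^{-10})$. A *reference row* is a vector $\tilde J$ of $N$ independent entries, each equal to a copy of $w/C$ with probability $c$ and to zero otherwise.

A *history* is an array $\sigma=(\sigma_j)_{j\le N}$ with $\sigma_j=(\sigma_j(0),\dots,\sigma_j(d-1))\in\{\pm1\}^d$. For a fixed history, put

$$\bar\sigma=\frac1N\sum_j\sigma_j,\qquad Q=\frac1N\sum_j\sigma_j\sigma_j^{\mathsf T},\qquad a_i(s)=\xi_i\cdot\frac1N\sum_j\xi_j\sigma_j(s).$$

Its *type* is the list of the sums $\sum_j\sigma_j(s_1)\cdots\sigma_j(s_k)$ with $k\le k_0=\lceil8/\gamma\rceil$. For $d\le T$ there are at most $\exp(T^K)$ types.

Let $\varrho=2$ for even $p$ and $\varrho=1$ for odd $p$. The fields produced by a history lie in the lattice

$$\Lambda=\frac\varrho C\{n\in\mathbb Z^d:\text{all }n_s\text{ have the same parity}\}.$$

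Write $\|\psi\|$ for the distance from $\psi$ to $(2\pi/\varrho)\mathbb Z$. The dual lattice $\Lambda^*$ is given by $\|2u_s/C\|=0$ for $s\ge1$ and $\|\sum_su_s/C\|=0$. Since $\mathbb E\cos(w_{12}\psi)=\cos^p\psi$ and $1-\cos(w_{12}\psi)\le\min(2,w_{12}^2\|\psi\|^2)$, we have

$$\mathbb E[1-\cos w_{12}\psi]\ \asymp\ \big(\mathbb E(1-\cos w_{12}\psi)^2\big)^{1/2}\ \asymp\ \min(1,p\|\psi\|^2), \tag{11}$$

with absolute constants.

We call $\sigma$ *regular* if $Q\ge\kappa I$ and

$$\frac1N\sum_j\mathbb E\Big[1-\cos\frac{w\,u\cdot\sigma_j}C\Big]\ge T^{-11}\qquad\text{whenever }\operatorname{dist}(u,\Lambda^*)\ge\sqrt C/T^4. \tag{12}$$

It is *fully regular* if, in addition, Eq. (12) holds for each $i$ with $w_{ij}$ in place of $w$, no expectation, and the sum restricted to $j\ne i$. The small constant $\kappa$ is chosen in Lemma 3.

Let $b(a)$ be the random rounding of $a$ to one of the two neighboring points of $(2\varrho/C)\mathbb Z$, with mean $a$. For fixed $\sigma$ and fixed patterns satisfying Lemma 1, we compare three laws on $\Lambda$:

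- $P^\sigma$, the law of $\sum_j\tilde J_j\sigma_j$;
- $\tilde P_i^\sigma$, the law of this vector plus independent roundings $b(a_i(s))$;
- $P_i^\sigma$, the law of $C^{-1}\sum_{j\ne i}C_{ij}w_{ij}\sigma_j$.

The mismatch between the last two is measured by

$$e_i=\varepsilon^2+\frac{|a_i|_\infty}C+\max_{2\le k\le k_0}\ \max_{s_1,\dots,s_k}\frac{C^{1-k}}N\Big|\sum_{j\ne i}(w_{ij}^k-\mathbb Ew^k)\,\sigma_j(s_1)\cdots\sigma_j(s_k)\Big|. \tag{13}$$

**Lemma 2.** *Let $\sigma$ be regular, $d\le T$, $y\in\Lambda$ and $|y|_\infty\le2T^2$.*

*(a) $P^\sigma(y)/\operatorname{vol}(\Lambda)$ equals the Gaussian density of mean $\bar\sigma$ and covariance $\alpha Q$ at $y$, times $1+\tilde O(\chi)$.*

*(b) If $\sigma'$ is regular and of the same type, then $P^\sigma(y)/P^{\sigma'}(y)=1+O(N^{-2})$.*

*(c) There is $K_0$ such that, if $\sigma$ is fully regular, $|a_i|_\infty\le2T$ and $e_i\le T^{-K_0}$, then $P_i^\sigma(y)/\tilde P_i^\sigma(y)=1+\tilde O(e_i)$.*

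*Proof.* We use Fourier inversion through the Gaussian saddle point. Let $P$ be one of the three laws and $\mathcal M$ its Laplace transform. Put $\Sigma=\alpha Q$. Let $\bar y=\bar\sigma$ for the first law and $\bar y=\bar\sigma+a_i$ for the other two. For the first law, read $e_i=0$ below.

The transform is a product of factors $1+c(\mathbb Ee^{x_j}-1)$, where $x_j=w\,z\cdot\sigma_j/C$ or $w_{ij}\,z\cdot\sigma_j/C$, so that $|x_j|\le KT|z|/\sqrt C$. For $\tilde P_i^\sigma$ there is also a rounding factor. For complex $|z|\le2\sqrt C/T^4$, the logarithm of that factor is $z\cdot a_i+O(|z|^2|a_i|_\infty/C)$. In this range Taylor's formula gives

$$\ln\mathcal M(z)=z\cdot\bar y+\tfrac12z^{\mathsf T}\Sigma z+E(z),\qquad|E(z)|\le\tilde O(\chi+e_i)(|z|+|z|^2)+\frac{KT^3|z|^3}{\sqrt C}.$$

Let $z_0=\Sigma^{-1}(y-\bar y)$, so $|z_0|\le T^3$. We integrate $\mathcal M(z)e^{-z\cdot y}$ over $z=z_0+\mathrm iu$, with $u$ in the Voronoi cell of $\Lambda^*$, and factor out $e^{-z_0^{\mathsf T}\Sigma z_0/2}$.

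For $T^3\le|u|\le\sqrt C/T^4$ we have $E=o(|u|^2)$, so the integrand is at most $e^{-\alpha\kappa|u|^2/4}$. For larger $u$ we use $|1+cv|\le\exp(c\operatorname{Re}v+c^2|v|^2/2)$ and Eq. (12). They give

$$|\mathcal M(z)|\le\exp\big(-CT^{-11}+\tilde O(\sqrt C+Cc)\big).$$

The remaining factors and the volume of the cell are at most $\exp(T^K)$. Consequently

$$P(y)=\frac{\operatorname{vol}(\Lambda)}{(2\pi)^d}\,e^{-z_0^{\mathsf T}\Sigma z_0/2}\Big[\int_{|u|\le T^3}e^{-u^{\mathsf T}\Sigma u/2+E(z_0+\mathrm iu)}\,du+O(e^{-T^5})\Big].$$

Here $E=\tilde O(\chi+e_i)$, and the integral without $E$ is at least $K^{-T}$. This proves (a). For $K_0$ large, it also shows that the ratio of two of these laws with the same $\bar y$ and $\Sigma$ is

$$1+O\Big(\sup_{|z|\le2T^3}|\ln\mathcal M-\ln\mathcal M'|+N^{-10}\Big).$$

For (b), the Taylor polynomial of degree $k_0$ of $\ln\mathcal M$ depends only on the type. The remainder is $\tilde O(C^{(1-k_0)/2})=O(N^{-3})$.

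For (c), the logarithm of each product over $j$ is $c\sum_j(\mathbb Ee^{x_j}-1)+\tilde O(\varepsilon^2)$. We expand to degree $k_0$. The linear terms agree up to $\tilde O(\varepsilon^2)$ once the rounding is included, because

$$\frac1N\sum_{j\ne i}w_{ij}\sigma_j=\bar\sigma+a_i-\varepsilon^2\sigma_i.$$

The other terms differ by $\tilde O(e_i)$, by Eq. (13). ∎

By Eq. (11), every history of length one is regular. Let $X=\tilde J\cdot s$, where the state $s$ has overlap $m$. Since $\mathbb Ee^{\pm X}\le K$, we have $\mathbb P(|X|>T^2)\le Ke^{-T^2}$. Together with Lemma 2(a), this gives, uniformly in $y\in(\varrho/C)\mathbb Z$,

$$\mathbb P(X=y)=\frac\varrho C\Big[\frac{e^{-(y-m)^2/2\alpha}}{\sqrt{2\pi\alpha}}+\tilde O(\chi)\Big]. \tag{14}$$

We define $f_N(m)=\mathbb EF(X)$, interpolated linearly between the possible overlaps. Eq. (14) and the tail bound give $f_N=f+\tilde O(\chi)$.

To find the slope, change one entry of $s$ from $-1$ to $1$, and let $H$ be the sum of the other $N-1$ terms of $X$. Since $-w_{12}$ has the law of $w_{12}-2$, the increment of $f_N$ is

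$$c\,\mathbb E\big[F(H+w/C)-F(H+(w-2)/C)\big]+O(N^{-10}).$$

The atoms of $H$ and $X$ differ by $O(c/C)$. Applying Eq. (14) at the three jumps of $F$, we find that the increment is $(2/N)(f'(m)+\tilde O(\chi))$. Thus $f_N'=f'+\tilde O(\chi)$.

Similarly, $a\mapsto\mathbb EF(X+b(a))$ is piecewise linear with slope $f'(m+a)+\tilde O(\chi)$. Also $\mathbb E|b(a)|=|a|$. Hence $\Delta=F(X+b(a))-F(X)$ satisfies

$$\mathbb E\Delta=f(m+a)-f(m)+\tilde O(\chi|a|),\qquad\mathbb P(\Delta\ne0)\le K|a|. \tag{15}$$

We can now construct the coupling. In the true network, condition on the patterns and on all fields before time $t$. This fixes $\sigma=(S(0),\dots,S(t))$, and the conditioning event is a product of events for the separate rows of $(C_{ij})$. So the $h_i(t)$ are conditionally independent, with laws $P_i^\sigma(\,\cdot\mid h_i(0),\dots,h_i(t-1))$.

Take independent reference rows $\tilde J_i$, and put

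$$X_i(t)=\tilde J_i\cdot S(t),\qquad Y_i(t)=X_i(t)+b(a_i(t)).$$

The roundings use independent uniform variables $U_i(t)$. Given the patterns and the past of $h$ and $Y$, the same factorization makes the $Y_i(t)$ independent, with laws $\tilde P_i^\sigma(\,\cdot\mid Y_i(0),\dots,Y_i(t-1))$. Using further uniform variables $V_i(t)$, we draw $h_i(t)$ from $Y_i(t)$ by a maximal coupling of the two conditional laws. We then set $S_i(t+1)=F(h_i(t))$. The process $S$ has exactly the law of the network (1).

Define $S^0(0)=S^*(0)=S(0)$ and

$$S_i^0(t+1)=F(X_i(t)),\qquad S_i^*(t+1)=F(Y_i(t)),\qquad\zeta(t)=\frac1N\sum_i\xi_iS_i^0(t).$$

Put $\Delta_i(t)=S_i^*(t+1)-S_i^0(t+1)$.

**Lemma 3.** *For $\kappa$ small enough, with high probability $|X_i(t)|\le T^2$ for all $i$ and $t<T$, and the following hold for every $t<T$ such that $(S(0),\dots,S(t))$ is regular.*

*(a) $N^{-1}\sum_iS_i^0(t+1)=f_N(m(t))+\tilde O(N^{-1/2})$.*

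*(b) $N^{-1}\sum_i|\Delta_i(t)|\lesssim R_t$, and with $m=m(t)$, $r=r(t)$,*

$$\frac1N\sum_i\Delta_i(t)\,(1,\xi_i)=\big\langle[f(m+\xi\cdot r)-f(m)]\,(1,\xi)\big\rangle+\tilde O(\chi R_t).$$

*(c) For the history $(S^0(0),\dots,S^0(t+1))$, the last term of Eq. (13) is $\tilde O(N^{-1/2})$ for all $i$.*

*(d) Any history that differs from $(S^*(0),\dots,S^*(t+1))$ on at most $\chi^{1/2}N$ sites is fully regular.*

*(e) The vectors $\zeta(0),\dots,\zeta(t+1)$ satisfy Eq. (5).*

*Parts (c)–(e) also hold for $t=-1$, with no regularity assumption.*

*Proof.* Fix all random variables except $\tilde J_i$. Each $X_i(s)$ takes at most $N^3$ values, so there are at most $N^{3T}$ possibilities for $S(t)$. A union bound gives $\mathbb P(|X_i(t)|>T^2)\le KN^{3T}e^{-T^2}$, which proves the first claim.

Next we remove the dependence of $S$ on the reference rows. Fix $\xi$, $U$ and $V$. A value $x$ of the array $(X_i(s))_{s\le t}$ determines the history $\sigma(x)$, and has probability $\prod_iP^{\sigma(x)}(x_i)$. Choose once and for all a regular representative $\sigma'$ of each type that has one. If $\sigma(x)$ is regular and $|x|_\infty\le T^2$, Lemma 2(b) gives

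$$\prod_iP^{\sigma(x)}(x_i)\le2\prod_iP^{\sigma'}(x_i).$$

We sum this over $x$ and integrate over $\xi,U,V$. Thus, for events concerning $(\xi,U,X)$, we may assume that the $X_i$ are independent with law $P^{\sigma'}$ and independent of $(\xi,U)$. The price is a factor 2 and a union bound over the $\exp(T^K)$ types.

In (b) and (d) we also treat $r(0),\dots,r(t)$ as fixed vectors of norm at most 2. This costs a union bound over at most $N^{2pT}$ values. We therefore need failure probabilities $\exp(-pT^K)$ in (b) and (d), and $\exp(-T^K)$ elsewhere, with $K$ large.

Parts (a) and (c) now follow from Hoeffding's inequality. In (c) we condition on $\xi_i$ and $X$, and truncate $w_{ij}$ as in Lemma 1(a).

For (b), Eq. (15) and Bessel's inequality give the expectation with error $\tilde O(\chi|r|)$. For a unit vector $v$, Eq. (15) also gives $\mathbb E|\Delta_i\,v\cdot(1,\xi_i)|^n\le K^nn!\,|r|$. Bernstein's inequality on a net of the sphere bounds the fluctuation by $\tilde O(\varepsilon\sqrt{|r|}+\varepsilon^2)$, which is $\tilde O(\chi R_t)$. The same argument applies to $|\Delta_i|$.

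For (d), we show that each neuron retains some independent randomness at every step. By Lemma 2(a), $X_j$ can be coupled to a Gaussian vector $g$ of mean $\bar\sigma$ and covariance $\alpha Q$, within distance $\tilde O(1/C)$, outside an event of probability $\tilde O(\chi)$. In expectations we may thus replace $S_j^*(s+1)$ by $F(g_s+\xi_j\cdot r(s))$, with error $\tilde O(\chi)$.

Since $Q\ge\kappa I$, we can write $g=g'+\sqrt{\alpha\kappa}\,g''$, with $g''$ standard Gaussian and independent of $g'$. Given $g'$ and $\xi_j$, the states at different times are independent. Let $\pi_s$ be the smaller of the two conditional probabilities for $S_j^*(s+1)$.

Take $\kappa\le1/2$ with $3\sqrt{\alpha\kappa}\le\theta$, and let $L$ be a large absolute constant. If $|\xi_j\cdot r(s)|\le L$, then $|g'_s+\xi_j\cdot r(s)|\le\sqrt{\alpha\kappa}$ with probability at least a constant times $\sqrt\kappa$. On that event, $g''_s\in(1,2)$ and $g''_s\in(-2,-1)$ give opposite outputs. Hence

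$$\mathbb E[\pi_s\mid\xi_j]\ge c_0\sqrt\kappa\quad\text{if }|\xi_j\cdot r(s)|\le L,\qquad\mathbb P(|\xi_j\cdot r(s)|>L)\le4/L^2, \tag{16}$$

where $c_0>0$ does not depend on $\kappa$.

The law of $(S_j^*(s))_{s\ge1}$ does not depend on $j$, and the conditional variances are at least $2\pi_s$. It follows that

$$\frac1N\sum_j\mathbb E(z\cdot S_j^*)^2\ge(1-\bar m^2)z_0^2+c_0\sqrt\kappa\sum_{s\ge1}z_s^2.$$

We choose $\kappa$ so small that the right side is at least $3\kappa|z|^2$.

To verify Eq. (12), let $\mathcal D=\mathbb E[1-\cos(\hat w\,u\cdot S_j^*/C)]$. Here $\hat w$ is either an independent copy of $w_{12}$, or $w_{ij}$ with $\xi_i$ fixed. Flipping $S_j^*(s)$ changes the phase by $\pm2\hat wu_s/C$, and $1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y)$. So, for $s\ge1$,

$$\mathcal D\ge\tfrac12\,\mathbb E\big[\pi_{s-1}\big(1-\cos(2\hat wu_s/C)\big)\big]\ge K^{-1}\,\mathbb E\big[1-\cos(2\hat wu_s/C)\big].$$

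The second inequality uses Eq. (16). By Eq. (11) and Cauchy–Schwarz, the event $|\xi_j\cdot r(s-1)|>L$ carries at most half of the last expectation.

Now $\sum_su_s$ is $\pm u\cdot S_j^*$ plus a sum of terms $2u_s$ with $s\ge1$. Subadditivity of $|\sin|$ then gives $\mathbb E[1-\cos(\hat w\sum_su_s/C)]\le KT^2\mathcal D$. If $\mathcal D\le T^{-3}$, Eq. (11) and the description of $\Lambda^*$ imply $\operatorname{dist}(u,\Lambda^*)\le KT\sqrt{C\mathcal D}$. Therefore $\mathcal D\ge T^{-10}/K$ in the range of Eq. (12).

By Hoeffding's inequality, the empirical averages differ from these expectations by $\tilde O(\varepsilon)$. This is uniform in $i$ and $u$, since the averages are periodic and $N$-Lipschitz in $u$, and a net of $N^{KT}$ points suffices. Changing $\chi^{1/2}N$ sites alters them by $\tilde O(\chi^{1/2})$. This proves (d). Taking all $r(s)=0$, it also shows that the correlation matrix $Q^0$ of $S^0$ satisfies $Q^0\ge2\kappa I$.

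For (e), condition on $X$. The variables $\sqrt N\zeta_\mu(s)$ are sub-Gaussian, independent for different $\mu$, and have covariance $Q^0$. Thus $|\zeta(s)|_\infty\lesssim N^{-1/2}$, and Bernstein's inequality gives $\zeta(s)\cdot\zeta(s')=\varepsilon^2(Q^0_{ss'}+\tilde O(\chi))$. Eq. (5) follows. ∎

*Proof of Theorem 1.* Let $\beta_t$ be the fraction of sites with $h_i(s)\ne Y_i(s)$ for some $s<t$. We show by induction that the history of $S$ up to time $t$ is fully regular and that $\beta_{t+1}\lesssim\chi R_t$. Lemma 3(d) gives full regularity at $t=0$, and $\beta_0=0$.

Assume full regularity at all times up to $t$. Consider a site with no earlier disagreement, with $|a_i|_\infty\le2T$, and with $|Y_i(s)|\le2T^2$ for $s<t$. Apply Lemma 2(c) to the histories of lengths $t$ and $t+1$, and divide. The conditional probability that $h_i(t)\ne Y_i(t)$ and $|Y_i(t)|\le2T^2$ is then $\tilde O(e_i)$. This bound is trivial if $e_i>T^{-K_0}$.

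These events are conditionally independent. So, with high probability and for all $t$, their number exceeds its conditional mean by at most $T\sqrt N$. By Lemma 1(c), at most $pT$ sites have $|a_i|_\infty>2T$. By Lemma 3, all other sites have $|Y_i(s)|\le2T^2$ for $s\le t$. Hence

$$\beta_{t+1}-\beta_t\lesssim\frac1N\sum_ie_i+N^{-1/2}+\varepsilon^2.$$

To estimate $e_i$, we replace $S$ by $S^0$ in the last term of Eq. (13) and use Lemma 3(c). By Lemma 3(b), the two histories differ on a fraction $\beta'\lesssim\beta_t+R_t$ of the sites. For $k\ge3$ the replacement costs $\tilde O(C^{-1/2}\beta')$ at each site, by Lemma 1(a). For $k=2$ it costs $\tilde O(\chi\beta'+N^{-1/2})$ on average over $i$, by Lemma 1(b). The average of $|a_i|_\infty$ is $\tilde O(R_t)$, by Lemma 1(a). Altogether,

$$\beta_{t+1}\le\beta_t+T^K\chi\,(\beta_t+R_t),$$

with $K$ independent of $t$. Since $R_t$ is nondecreasing and $T^{K+1}\chi\to0$, we obtain $\beta_{t+1}\le2T^{K+1}\chi R_t\le\chi^{1/2}$. Lemma 3(d) then gives full regularity at time $t+1$, which completes the induction.

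Finally, $S(t+1)=S^0(t+1)+\Delta(t)$ outside a set of $\beta_{t+1}N$ sites. By Lemma 1(b), that set contributes $\tilde O(\beta_{t+1}+\varepsilon^2)=\tilde O(\chi R_t)$ to $m(t+1)$ and $r(t+1)$. Eqs. (3)–(5) now follow from Lemma 3(a), (b) and (e). ∎

## 5. Conclusion

We have derived flow equations for all the overlaps of the diluted reverse-wedge network, for connectivity $N^{\gamma+o(1)}$ with $0<\gamma<1$. They confirm the one-pattern description of linearly stable fixed points and cycles up to times $N^{o(1)}$. Under hypothesis (H), and for typical initial overlaps, they show that the one-pattern chaotic state lasts about $\ln(N/C)/2\lambda$ steps. The limits of large size and long time therefore do not commute.

For $N=10^4$ and $C=100$, the values used in [6], the leading term of this time is only $2.3/\lambda$ steps. This suggests that the difference between the simulated and calculated bifurcation diagrams there comes from the other patterns. Those simulations have $p=4$, however, and our asymptotic results do not prove this explanation.

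Two questions remain open. One is the lifetime when $C$ grows more slowly than every power of $N$. The other is the long-time behavior of Eq. (9). A solution with constant $m$ and constant $|r|>0$ requires $G_t=\pm1$, so its effective load lies where a fixed point of the one-pattern map is marginally stable. Classifying the other attractors would show what becomes of the chaotic region once the remaining patterns are taken into account.
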